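\documentclass[conference,letterpaper,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Ex}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Acc}{Acc}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{When Is Heterodyne Detection Optimal?\\ Non-Adaptive Receivers for Coherent States on Compound Channels at High Energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study coherent-state communication at high energy over a bosonic channel with known thermal noise and unknown complex gain. The receiver applies arbitrary quantum measurements to $k$ pulses at a time, but must choose them before the transmission. For $k=1$ and every compact set of nonzero gains, we give a necessary and sufficient Fourier condition for heterodyne detection to be optimal up to a vanishing additive term. It is optimal if phase and attenuation both range over intervals, however short. It is not optimal, at any noise level, if at most one of them is unknown. For pure loss, a known gain allows an advantage of more than $0.6$ nats per pulse, out of the one nat permitted by the Holevo bound. For $k\geq2$, a positive advantage survives every compact set of nonzero gains. An infinitesimal disc of gains costs exactly one mode: the best advantage of $k$ modes becomes that of $k-1$ modes on a known channel.
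\end{abstract}

\section{Introduction}
A quantum receiver is designed for a particular channel, and the actual channel is never known exactly. Cacioppo, N\"otzel and Rosati \cite{cnr} proposed the compound channel as a design tool for receivers that cannot be adjusted during operation. Their work treats two extremes. If the whole codeword is measured jointly, the Holevo rate of the worst channel remains achievable under unknown phase or attenuation. If a Kennedy receiver is used, a tiny uncertainty in the attenuation already spoils the natural choice of its displacement.

The design question itself lies between these extremes. What is the best receiver of a given size that is fixed in advance, and does it do any better than a conventional one? We take up this question at high energy and optimize over all quantum measurements. The benchmark is heterodyne detection, which needs no calibration. With $\sigma$ thermal photons per mode, its distance from the Holevo capacity \cite{ggch} tends to
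\begin{align}\label{eq:gap}
1-\sigma\log(1+1/\sigma)
\end{align}
nats per pulse. For pure loss this is one nat.

We show that on a known channel, measurements of single pulses recover a constant part of \eqref{eq:gap}, and more than $60\%$ of it for pure loss. If phase and attenuation both range over fixed intervals, non-adaptive measurements of single pulses recover none of it. Theorem~\ref{thm:criterion} determines exactly which uncertainty sets have this effect. Among analytic arcs of gains, for instance, an advantage survives precisely on logarithmic spirals, which include circles and rays. Joint measurements of two pulses keep an advantage for every compact set of nonzero gains. They are thus the smallest non-adaptive receivers whose advantage at high energy is robust.

\subsection{RELATED WORK}
Compound channels were introduced in \cite{bbt}, and the finite-dimensional classical-quantum case was solved in \cite{bb,hayashi}. Bosonic compound channels are studied in \cite{cnr,seitz}, and the discrimination of two coherent states of unknown amplitude in \cite{zoratti}.

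For a known channel, \cite{cgz} gives lower bounds on the capacity under measurements of $k$ outputs, and \cite{kunz} treats the low-cost limit. Gaussian receivers for coherent states were optimized in \cite{takeoka}. In \cite{rmg}, a large class of adaptive decoders is reduced to single-mode measurements, whose optimization is left open. The closest result is Holevo's theorem that heterodyne detection is optimal for a \emph{Gaussian} ensemble \cite{holevo}, a relative of Lieb's bound on the Wehrl entropy \cite{lieb}. It does not bound the capacity, since the sender may use other ensembles. To our knowledge, the high-energy capacity over all inputs and all single-mode measurements had not been determined to within $o(1)$ for any set of gains.

The square-root measurement on finite QAM constellations was evaluated in \cite{kato}. Our lattice calculation uses the theta function of \cite{bgz} and a gradient identity of the kind found in \cite{carlen}. Our robust receiver is a nonlinear version of the Arthurs--Kelly measurement \cite{ak}.

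\section{Notation}
Logarithms are natural. The noise level $\sigma\geq0$ is fixed, and $\nu:=1+\sigma$. On $\C^k$ we write $\gamma_P(z):=(\pi P)^{-k}e^{-|z|^2/P}$ and
\begin{align}
\rho_z:=\int\gamma_\sigma(z'-z)\,|z'\rangle\langle z'|\,dz',
\end{align}
with $\rho_z=|z\rangle\langle z|$ if $\sigma=0$. Shannon, differential and binary entropy are $H$, $h$ and $h_2$. The Wasserstein distance is $W_1$.

POVMs have standard Borel outcome spaces. If $Z$ has law $p$ and $Y$ is the outcome of a POVM $M$ on $\rho_Z$, then $I(p,M):=I(Z;Y)$ and $\Acc(p):=\sup_MI(p,M)$. A \emph{rigid motion} is a map $z\mapsto Oz+z_0$ with $O$ unitary. It is implemented by a unitary on the modes and so preserves $\Acc$.

The characters of the multiplicative group $\C^*$ are $\chi_\xi(re^{i\theta})=r^{i\xi_1}e^{i\xi_2\theta}$ with $\xi\in\R\times\Z$, and $\hat\mu(\xi):=\int\chi_\xi\,d\mu$. A probability measure $\mu$ is \emph{Rajchman} if $\hat\mu(\xi)\to0$ as $|\xi|\to\infty$.

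For compact $\cS\subset\C^*$ let $\eta=\eta(\cS):=\min_{s\in\cS}|s|^2$ and $\cS^\eps:=\{s\in\cS:|s|^2\leq(1+\eps)\eta\}$. We set $\cD_\eps(s):=\{se^v:|v|\leq\eps\}$ and $Q_L:=[0,L]+i[0,L]$. A letter $C$ without index is a constant that depends only on $k$, $\sigma$ and a compact subset of $\C^*$ containing all gains.

\section{Definitions}
The compound channel with compact gain set $\cS\subset\C^*$ is the family of maps $x\mapsto\rho_{sx}$, $s\in\cS$. The gain stays constant during the transmission.

\begin{definition}[Non-Adaptive Code]
A non-adaptive $k$-mode code of length $N$ and energy $E$ consists of codewords $x\in(\C^k)^N$ with $\sum_i|x_i|^2\leq NkE$, of POVMs $M_1,\dots,M_N$ on $k$ modes each, and of a decoder acting on the $N$ outcomes. Its error is the supremum over $s\in\cS$ of the average error probability.
\end{definition}

Each $M_i$ is arbitrary and may use ancillas and internal feedback. It may not depend on the outcomes of other blocks. The energy constraint is imposed on whole codewords, so Gaussian modulation is admissible.

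\begin{definition}[Capacity, Advantage]
The capacity $C_k(\cS,E)$ is the supremum of the rates, in nats per block of $k$ modes, that such codes achieve with vanishing error. The advantage over heterodyne detection is
\begin{align}
\Delta_k(\cS,E):=C_k(\cS,E)-k\log(1+\eta E/\nu).
\end{align}
\end{definition}

We allow the gain set to vary with the energy. Throughout, $E_n\to\infty$, and the compact sets $\cS_n$ lie in one compact subset of $\C^*$.

\begin{definition}[Blurring]
Probability measures $\mu_n$ on $\cS_n$ are \emph{blurring} if
\begin{align}\label{eq:blur1}
\int\log\big(|s|^2/\eta(\cS_n)\big)\,d\mu_n(s)\to0
\end{align}
and, for every $K>1$,
\begin{align}\label{eq:blur2}
\sup\big\{|\hat\mu_n(\xi)|:K^{-1}\leq|\xi|/\sqrt{E_n}\leq K\big\}\to0.
\end{align}
\end{definition}

Condition \eqref{eq:blur1} says that $\mu_n$ concentrates on the weakest channels. Condition \eqref{eq:blur2} concerns the frequencies that correspond to one vacuum width at a typical signal amplitude.

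\section{Results}
We rely on the following published result.

\begin{lemma}[Holevo \cite{holevo}]\label{lem:holevo}
For $k=1$, $\sigma\geq0$ and $P>0$, we have $\Acc(\gamma_P)=\log(1+P/\nu)$.
\end{lemma}

A \emph{scheme} consists of a finite-valued time-sharing variable $T$, an input $X\in\C^k$ with $\Ex|X|^2\leq kE$, and POVMs $M_T$. Let $I_s:=I(X;Y|T)$, where $Y$ is the outcome of $M_T$ on $\rho_{sX}$. Standard coding arguments give a formula in terms of schemes.

\begin{lemma}\label{lem:coding}
With $\mu$ ranging over the probability measures on $\cS$,
\begin{align}\label{eq:minimax}
C_k(\cS,E)=\min_\mu\ \sup_{\mathrm{schemes}}\int I_s\,d\mu(s).
\end{align}
\end{lemma}

Gaussian inputs and heterodyne detection give $I_s=k\log(1+|s|^2E/\nu)$, so $\Delta_k\geq0$. Our main result decides when anything more can be gained from single pulses.

\begin{theorem}\label{thm:criterion}
For every $\sigma\geq0$, we have $\Delta_1(\cS_n,E_n)\to0$ if and only if the sets $\cS_n$ carry blurring measures.
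\end{theorem}

For a fixed gain set it has the following consequences.

\begin{theorem}[Unknown Phase and Attenuation]\label{thm:both}
Suppose that $\cS^\eps$ carries a Rajchman measure for every $\eps>0$. Then, as $E\to\infty$,
\begin{align}
C_1(\cS,E)=\log\Big(1+\frac{\eta E}{1+\sigma}\Big)+o(1).
\end{align}
The hypothesis holds if $\cS$ is the closure of an open set. It also holds if $\cS$ is a regular real-analytic arc that lies in no logarithmic spiral $\{s_0e^{tv}:t\in\R\}$, $v\in\C^*$.
\end{theorem}

\begin{theorem}[Unknown Phase or Attenuation]\label{thm:one}
If $\cS$ is finite or lies in a logarithmic spiral, then $\liminf_{E\to\infty}\Delta_1(\cS,E)>0$. This covers a known channel, an unknown phase and an unknown attenuation.
\end{theorem}

\begin{theorem}[Joint Detection]\label{thm:joint}
Let $\sigma\geq0$ and $A_0:=0$.
\begin{enumerate}
\item For $k\geq2$ and every compact $\cS\subset\C^*$, we have $\liminf_{E\to\infty}\Delta_k(\cS,E)>0$.
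\item For $k\geq1$, the limit $A_k:=\lim_{E\to\infty}\Delta_k(\{s\},E)$ exists and does not depend on $s$. Moreover, $A_k-A_{k-1}\geq A_1>0$.
\item Let $k\geq1$. Every $\cS$ as in Theorem~\ref{thm:both} satisfies $\limsup_{E\to\infty}\Delta_k(\cS,E)\leq A_{k-1}$, and
\begin{align}\label{eq:onemode}
\lim_{\eps\downarrow0}\,\liminf_{E\to\infty}\Delta_k(\cD_\eps(s),E)=A_{k-1}.
\end{align}
\end{enumerate}
\end{theorem}

For pure loss we show in Section~\ref{sec:app} that $A_1>0.6$.

The proofs have two ingredients. The first is a receiver that turns a single large Fourier coefficient into an advantage. For $k\geq2$ it uses the relative phase of two pulses, which no gain can change.

\begin{lemma}\label{lem:stripe}
Let $\mu_n$ satisfy \eqref{eq:blur1}. Assume that $k\geq2$, or that $k=1$ and there are $c>0$, $K>1$ and $\xi_n$ with $|\hat\mu_n(\xi_n)|\geq c$ and $K^{-1}\leq|\xi_n|/\sqrt{E_n}\leq K$. Then there are schemes with
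\begin{align}
\liminf_{n\to\infty}\Big(\int I_s\,d\mu_n-k\log\frac{\eta(\cS_n)E_n}{\nu}\Big)>0.
\end{align}
\end{lemma}

The second is a reduction to a bounded region of phase space. Let $c_{k,0}(L)$ be the supremum of $\Acc(p)$ over all laws on $Q_L^k$. Let $c_{k,1}(L)$ be the supremum over those laws whose first coordinate is uniform on $Q_L$ and independent of the others. For $d\in\{0,1\}$ set
\begin{align}
a_{k,d}(L):=c_{k,d}(L)-k\log\frac{L^2}{\pi e\nu}.
\end{align}
Heterodyne detection of the uniform law shows $a_{k,d}(L)\geq0$.

\begin{lemma}[Direct Part]\label{lem:direct}
For every sufficiently large $L$ there is an $\eps>0$ such that, for all sufficiently large $E$, a scheme without time-sharing achieves
\begin{align}
I_s\geq k\log(E/\nu)+a_{k,d}(L)-CL^{-1/4}.
\end{align}
This holds for $s=1$ if $d=0$, and for all $s\in\cD_\eps(1)$ if $d=1$. For $k=d=1$ the input has a law $\gamma_{P'}$ with $P'\leq E$.
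\end{lemma}

\begin{lemma}[Converse Part]\label{lem:converse}
Let $d=0$ and let the $\cS_n$ be single points, or let $d=1$ and let the $\cS_n$ carry blurring measures. Then $\limsup_n\Delta_k(\cS_n,E_n)\leq a_{k,d}(L)$ for every $L\geq1$.
\end{lemma}

We now derive the theorems. Replacing $(\cS,E)$ by $(\cS/s_0,|s_0|^2E)$ changes neither $\Delta_k$ nor the blurring property, and we use this freely.

For $d=0$, Lemmas~\ref{lem:direct} and~\ref{lem:converse} show that $A_k$ exists and that $a_{k,0}(L)\to A_k$ as $L\to\infty$. For $k=d=1$, Lemmas~\ref{lem:holevo} and~\ref{lem:direct} give $a_{1,1}(L)\leq CL^{-1/4}$. Further, $\Acc$ is additive for independent coordinates $Z_1,Z'$ (cf.\ \cite{dlt}). Indeed,
\begin{align}
I(Z_1Z';Y)=I(Z';Y)+I(Z_1;Y|Z'),
\end{align}
and in each term on the right the other system is an ancilla independent of the variable being read. Therefore, with $a_{0,0}:=0$,
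\begin{align}\label{eq:local}
a_{k,1}(L)=a_{1,1}(L)+a_{k-1,0}(L)\to A_{k-1}.
\end{align}
Together with the two lemmas for $d=1$, this proves the ``if'' part of Theorem~\ref{thm:criterion} and the lower bound in \eqref{eq:onemode}.

Suppose next that $\Delta_k(\cS_n,E_n)\to0$, and let $\mu_n$ attain the minimum in \eqref{eq:minimax}. The heterodyne scheme shows that \eqref{eq:blur1} holds. For $k\geq2$ this contradicts Lemma~\ref{lem:stripe}, which proves part 1 of Theorem~\ref{thm:joint}. For $k=1$, a failure of \eqref{eq:blur2} would contradict Lemma~\ref{lem:stripe} along a subsequence. This completes Theorem~\ref{thm:criterion}.

For Theorem~\ref{thm:both}, take Rajchman measures $\mu^{(j)}$ on $\cS^{1/j}$. Let $j_n\to\infty$ so slowly that $|\hat\mu^{(j_n)}(\xi)|\leq1/j_n$ for $|\xi|\geq E_n^{1/4}$. These measures are blurring. This gives the capacity formula and, by Lemma~\ref{lem:converse} and \eqref{eq:local}, the upper bounds in part 3 of Theorem~\ref{thm:joint}. If $\cS$ is the closure of an open set, then $\cS^\eps$ contains a disc and the Riemann--Lebesgue lemma applies. If $\cS$ is an arc as stated, its logarithm is an analytic curve that is not straight. Then $\cS^\eps$ contains a subarc whose logarithm has nonzero curvature. A smooth probability measure on that subarc is Rajchman by van der Corput's lemma \cite[Ch.~VIII]{stein}.

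For Theorem~\ref{thm:one}, note that on every logarithmic spiral some character $\chi_\xi$ with $\xi\neq0$ is constant. Hence $|\hat\mu(j\xi)|=1$ for all integers $j$ and all $\mu$ on the spiral. If $\cS$ has $m$ points, Dirichlet's approximation theorem gives $1\leq j\leq7^m$ such that $\re\chi_{(j\sqrt E,0)}\geq1/2$ on $\cS$. In both cases \eqref{eq:blur2} fails along every sequence of energies, and Theorem~\ref{thm:criterion} applies. In particular $A_1>0$. Product schemes give $A_k\geq A_{k-1}+A_1$, which completes Theorem~\ref{thm:joint}.

\section{Proofs}
\begin{IEEEproof}[Proof of Lemma~\ref{lem:coding}]
Given a code, let $T$ be a uniform block index and $X$ the corresponding block of a uniform codeword. By Fano's inequality the rate is at most $\inf_sI_s+o(1)$. This proves ``$\leq$''.

Call a scheme finite if it has finitely many inputs and outcomes and $\Ex|X|^2<kE$. For such a scheme, approximate the law of $T$ by a rational one and group blocks accordingly. This yields a classical compound channel with finite alphabets, on which constant-composition codes achieve rates arbitrarily close to $\min_sI_s$ per block \cite{bbt}, \cite[Ch.~10]{ck}. By time-sharing, the functions $s\mapsto I_s$ of finite schemes form a convex set of continuous functions. The minimax theorem therefore gives ``$\geq$'' with the supremum restricted to finite schemes, and the minimum is attained by weak compactness.

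For fixed $\mu$ the restriction is harmless. Quantize the outcomes and use monotone convergence. Then quantize and slightly shrink $X$, and use bounded convergence.
\end{IEEEproof}

We need two elementary tools. The first is a continuity bound that is uniform in the measurement.

\begin{lemma}\label{lem:cont}
If $p$ is supported in a set of diameter $D$, then $\Acc(p)\leq C\log(2+D)$. For every compact subset of $\C^k$ there is a concave modulus of continuity $\omega$ such that all laws $p,p'$ on it and all POVMs $M$ satisfy
\begin{align}
|I(p,M)-I(p',M)|\leq\omega(W_1(p,p')).
\end{align}
\end{lemma}
\begin{IEEEproof}
The first claim is the Holevo bound, applied after a displacement. Let $\tau_N$ be the thermal state with $N$ photons per mode. Since $\langle z|\tau_1^{-1}|z\rangle=2^ke^{|z|^2}$, we have $|z\rangle\langle z|\leq2^ke^{|z|^2}\tau_1$. Adding noise gives $\rho_z\leq2^ke^{|z|^2}\tau_{\sigma+1}$.

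Let $q$ be the outcome law of $M$ on $\tau_{\sigma+1}$, and let $r_z$ be the $q$-density of the outcome law on $\rho_z$. On the compact set, $r_z$ is bounded independently of $M$. Also $\int|r_z-r_{z'}|\,dq\leq\|\rho_z-\rho_{z'}\|_1\leq2|z-z'|$. With $f(r)=r\log r$,
\begin{align}
I(p,M)=\int\big(\Ex f(r_Z)-f(\Ex r_Z)\big)\,dq.
\end{align}
Couple $p$ and $p'$ optimally and apply Jensen's inequality to a concave modulus of continuity of $f$.
\end{IEEEproof}

The second tool is a \emph{tap} of strength $t\in(0,1/4)$. The receiver mixes the block with the ancilla $\rho_0$ on beam splitters, which turns $\rho_z\otimes\rho_0$ into $\rho_{\sqrt{1-t}\,z}\otimes\rho_{\sqrt t\,z}$. It heterodynes the second output and rescales the result. Write $\tilde X:=\sqrt{1-t}\,X$ and $Z:=s\tilde X$. The receiver then holds $\rho_Z$ and, independently given $Z$, a point $U$ such that $U-Z$ has law $\gamma_{\nu(1-t)/t}$. A tap followed by a measurement depending on $U$ is a single POVM on the block. Whenever a tap is used we put $P:=(1-2t)E$. An input with $\Ex|\tilde X|^2=kP(1+o(1))$ then obeys the energy constraint for large $E$.

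\begin{IEEEproof}[Proof of Lemma~\ref{lem:stripe}]
Normalize to $\eta(\cS_n)=1$ and write $E=E_n$.

\emph{1) A one-mode measurement.} In $\rho_z$, the quadratures $\hat q=(\hat a+\hat a^\dagger)/2$ and $\hat p=(\hat a-\hat a^\dagger)/2i$ have means $\re z$ and $\im z$ and variance $b:=\nu/2-1/4$. For $\kappa\geq2$, $\delta\in[0,1]$ and $\theta\in\R$ let
\begin{align}
f(q):=q-(\delta/\kappa)\sin(\kappa q+\theta).
\end{align}
Apply the Kraus operators $(2/\pi)^{1/4}e^{-(y-f(\hat q))^2}$, $y\in\R$. Then measure $\hat p$, with outcome $p$, and report $Y=y+ip$.

The outcome $y$ is $f(q)$ plus independent Gaussian noise of variance $1/4$, where $q$ is normal with mean $\re z$ and variance $b$. Averaged over $y$, the first step acts as the random unitary $e^{iGf(\hat q)}$ with $G$ standard normal, which shifts $\hat p$ by $Gf'(\hat q)/2$. With $\lambda:=e^{-\kappa^2b/2}$, Gaussian integration gives
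\begin{align}
\Ex|Y-z|^2&=\Ex(f(q)-\re z)^2+\tfrac14+b+\tfrac14\Ex f'(q)^2\nonumber\\
&\leq\nu\big(1-\delta\lambda\cos(\kappa\re z+\theta)+\delta^2/2\big),\label{eq:mse}\\
|\Ex e^{i\kappa y}|&\leq e^{-\kappa^2/8}(\lambda+\delta).\label{eq:char}
\end{align}

\emph{2) The scheme.} If $k=1$, define phases by $e^{i\varphi}=\chi_{\xi_n}$, $e^{i\psi_s}=\chi_{\xi_n}(s)$ and $\psi=\arg\hat\mu_n(\xi_n)$, and let $\Omega=\{r/2<|z|/\sqrt P<r\}$. If $k\geq2$, let $\varphi(z)=\lceil\sqrt E\rceil\arg(z_1/z_2)$, $\psi_s=\psi=0$ and $c=1$, and let $\Omega$ be the set where $|z_1|/\sqrt P$ and $|z_2|/\sqrt P$ both lie in $(r/2,r)$. In both cases $\varphi(z/s)=\varphi(z)-\psi_s$, and $\Omega$ is invariant under phase rotations.

Put $\kappa(z):=|\nabla\varphi(z)|$ and $\lambda(z):=e^{-\kappa(z)^2b/2}$. Fix $r$, independently of $n$ and $t$, so small that
\begin{align}\label{eq:kappa}
e^{-\kappa^2/4}\leq c^2/32\quad\text{on }\Omega.
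\end{align}
On $\Omega$, $\kappa$ is also bounded above and the second derivatives of $\varphi$ are $O(E^{-1/2})$. Hence $\Lambda_n:=\int_\Omega\lambda^2\gamma_P\geq\Lambda$ for some $\Lambda>0$ independent of $n$ and $t$. Integration by parts along $\nabla\varphi$ shows that $\int_\Omega e^{ij\varphi}g\,\gamma_P\to0$ for $j=1,2$ and $g\in\{1,\lambda^2,|z|^2/P\}$.

Let $\tilde X$ have density proportional to $\gamma_P(1+1_\Omega\cos\varphi)$. The normalizing constant is $1+o(1)$ and $\Ex|\tilde X|^2=kP(1+o(1))$. The receiver uses a tap. If $U\notin\Omega$, it heterodynes all modes. If $U\in\Omega$, let $\varphi_U$ be the linearization of $\varphi$ at $U$. The receiver rotates the modes so that $\varphi_U(z)-\psi=\kappa(U)\re z_1+\theta$. It measures the first mode as in step 1 with $\delta=c\lambda(U)/2$, heterodynes the others, and rotates the result back. Call the result $Y$.

\emph{3) The rate.} Let $p_s$ be the density of $Z$. We use the standard bound for a mismatched Gaussian metric (cf.\ \cite{mkls}), which follows from the nonnegativity of relative entropy:
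\begin{align}
I_s\geq\Ex\log\gamma_\nu(Y-Z)-\Ex\log(\gamma_\nu*p_s)(Y).
\end{align}
Here $\gamma_\nu*p_s=(1+o(1))\gamma_{|s|^2P+\nu}\cdot(1+m)$, where $m(y)$ is the mean of $1_\Omega(z/s)\cos(\varphi(z)-\psi_s)$ under the density proportional to $\gamma_{|s|^2P}(z)\gamma_\nu(y-z)$. Since $\Ex|Y|^2=k|s|^2P(1+o(1))$ and $\log(1+m)\leq m$,
\begin{align}\label{eq:gmi}
I_s\geq k\log\frac P\nu+\Big(k-\frac{\Ex|Y-Z|^2}{\nu}\Big)-\Ex m(Y)-o(1),
\end{align}
uniformly in $s$. The two correction terms are bounded. By \eqref{eq:blur1} it suffices to evaluate them as $n\to\infty$ and $|s|\to1$.

The differences $U-Z$ and $Y-Z$ have bounded second moments. A layer of width $o(\sqrt P)$ around $\partial\Omega$ has probability $o(1)$. Up to errors that vanish in probability, we may thus replace $\varphi_U(Z)$, $\lambda(U)$ and $1_\Omega(U)$ by $\varphi(Z)$, $\lambda(Z)$ and $1_\Omega(Z)$. Averaging \eqref{eq:mse} over $p_s$ and dropping the oscillating integrals gives
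\begin{align}
k-\frac{\Ex|Y-Z|^2}{\nu}\geq\Lambda_n\Big(\frac c4\cos(\psi_s-\psi)-\frac{c^2}8\Big)-o(1).
\end{align}
In the same sense $m(Y)$ equals $1_\Omega(U)e^{-\kappa^2\nu/4}\cos(\varphi_U(Y)-\psi_s)$ with $\kappa=\kappa(U)$. Since $e^{-\kappa^2\nu/4}=\lambda e^{-\kappa^2/8}$ and $\delta\leq\lambda$, the bounds \eqref{eq:char} and \eqref{eq:kappa} give $\Ex m(Y)\leq c^2\Lambda_n/16+o(1)$. Finally, $\int\cos(\psi_s-\psi)\,d\mu_n\geq c$. Thus \eqref{eq:gmi} yields
\begin{align}
\int I_s\,d\mu_n\geq k\log\frac{(1-2t)E}{\nu}+\frac{c^2\Lambda}{16}-o(1),
\end{align}
and it remains to choose $t$ small.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:direct} (Direct Part)]
We place copies of a good local ensemble in coordinates in which a change of gain only shifts the uniform coordinate. Write $y=(y^\parallel,y^\perp)\in\C^d\times\C^{k-d}$. Choose a law $p^\circ$ admissible for $c_{k,d}(L)$ and a POVM $M^\circ$ with $I(p^\circ,M^\circ)\geq c_{k,d}(L)-1/L$. Let $W$ have the law of $y^\perp$ under $p^\circ$. We use a tap with $t=1/L$, so $\Ex|U-Z|^2\leq CL$. Given $L$, we first take $\beta>0$ small, then $\eps\leq\beta^2$ small, and then $E$ large. All estimates are uniform in $s$.

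\emph{1) Charts.} Tile $\C^k$ by cubes of side $\beta\sqrt P$, called districts. A district $D$ with center $x_D$ is active if $\beta\leq|x_D|^2/P\leq1/\beta$. For active $D$ choose a unitary $O_D$ with $O_De_1=x_D/|x_D|$ and set
\begin{align}
\Phi_D(y):=e^{y^\parallel/|x_D|}\big(x_D+O_D(0,y^\perp)\big),
\end{align}
where the exponential is $1$ if $d=0$. On the ball $|y|\leq10\sqrt{2k}\,\beta\sqrt P$, the derivative of $\Phi_D$ is within $C\sqrt\beta$ of $O_D$. So $\Phi_D$ is a chart whose image contains $D$ and its neighbors, and hence $sD$. In this chart, multiplication by $s$ translates $y^\parallel$ and fixes $y^\perp$.

Tile the chart coordinates by boxes with side $L$ in the real directions of $y^\parallel$ and side $L+2L^{3/4}$ in those of $y^\perp$. Each box has a concentric core that is a translate of $Q_L^k$.

\emph{2) Sender and receiver.} Draw $X_0$ from $\gamma_P$. If its district $D$ is active, obtain $\tilde X$ as follows. Keep the coordinate $y^\parallel$ of $X_0$, and move $y^\perp$ to the position $W$ within the core of the same box, with $W$ drawn independently. Otherwise let $\tilde X=X_0$. Then $|\tilde X-X_0|\leq CL$, so the energy constraint holds. For $k=d=1$ we have $\tilde X=X_0$.

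If $D$ is active, let $J$ consist of $D$ and the box containing $\Phi_D^{-1}(sX_0)$. This box also contains $\Phi_D^{-1}(Z)$. Otherwise let $J$ consist of a marker and the cube of the standard $L$-grid that contains $sX_0=Z$. Each value of $J$ thus labels a cell in $\C^k$ containing both $sX_0$ and $Z$.

The receiver forms an estimate $\hat J$ from the district of $U$ and the box of $U$ in the chart of that district. Let $y_0$ be the lowest corner of the core of this box. The receiver applies the rigid motion $z\mapsto O_D^{-1}(z-\Phi_D(y_0))$ for the estimated district and measures $M^\circ$, with outcome $Y$. If the district of $U$ is not active, $Y$ is a constant.

Let $F=0$ if $D$ is active and $\hat J=J$, and $F=1$ otherwise. By the choice of parameters, the probability that $D$ is inactive or does not contain $U$ is at most $1/L$. The coordinate $y^\parallel$ is asymptotically uniform within its box, and $y^\perp$ is at distance at least $L^{3/4}$ from the walls. Since $\Ex|U-Z|^2\leq CL$, we get $\delta:=\Pr(F=1)\leq CL^{-1/2}$.

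\emph{3) The rate.} The chain rule gives
\begin{align}\label{eq:chain}
I_s=I(JZ;UY)\geq H(J)-H(J|U)+I(Z;Y|JF),
\end{align}
because $F$ is a function of $(J,U)$. Every cell has volume at most $(1+C\sqrt\beta)(L+2L^{3/4})^{2k}$. Comparison with $h(sX_0)$ gives
\begin{align}\label{eq:HJ}
H(J)\geq k\log(\pi eE/L^2)-CL^{-1/4}.
\end{align}
At most $C(L+u)^{2k}$ cells lie within distance $u$ of a point. The weights $(L+\mathrm{dist}(U,\text{cell}))^{-2k-1}$ therefore have a bounded sum. Using them as a reference law on the event $F=1$, we obtain
\begin{align}\label{eq:HJU}
H(J|U)\leq h_2(\delta)+C\delta\log(L/\delta)\leq CL^{-1/4}.
\end{align}

Let $Y^\circ$ be the outcome the receiver would get if it used $J$ in place of $\hat J$. On $F=0$ the two procedures agree. On $F=1$ we use the first claim of Lemma~\ref{lem:cont}. Hence
\begin{align}\label{eq:genie}
I(Z;Y^\circ|J)\leq h_2(\delta)+I(Z;Y|JF)+C\delta\log L.
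\end{align}
Cells cut by the boundary of $sD$ have total probability $o(1)$ as $E\to\infty$. On every other active cell, the density of $\Phi_D^{-1}(sX_0)$ is constant up to a factor $1+o(1)$. After the rigid motion, the law of $Z$ given $J$ is then within $W_1$-distance $CL\sqrt\beta+o(1)$ of $p^\circ$. For small $\beta$, Lemma~\ref{lem:cont} gives $I(Z;Y^\circ|J)\geq c_{k,d}(L)-2/L$. Inserting this and \eqref{eq:HJ}--\eqref{eq:genie} into \eqref{eq:chain} proves the lemma.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:converse} (Converse Part)]
Normalize to $\eta(\cS_n)=1$ and write $E=E_n$. Let $\mu_n$ be the point mass if $d=0$ and the blurring measure if $d=1$. Take any input $X$ of finite energy and any POVM, both depending on $n$. Let $S$ have law $\mu_n$, independently of $X$. In this proof there is no tap, and $Y$ is the outcome on $\rho_Z$ with $Z:=SX$. Set
\begin{align}
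\mathcal L:=I(X;Y|S)-\Ex|X|^2/E+k-k\log(E/\nu).
\end{align}
It suffices to show $\limsup_n\mathcal L\leq a_{k,d}(L)$ for every such sequence, since we can then average over $T$ and use \eqref{eq:minimax}. We may assume $\mathcal L\geq-1$. Fix a small $\delta>0$. All $o(1)$ terms refer to $n\to\infty$ with $L$ and $\delta$ fixed.

\emph{1) The input is spread out.} Let $J_0$ be the cube of the $\delta$-grid containing $X$, and let $X'$ be uniform on that cube. Lemma~\ref{lem:cont} gives
\begin{align}
I(X;Y|S)\leq H(J_0)+C=h(X')-2k\log\delta+C.
\end{align}
Combining this with $\mathcal L\geq-1$ and $|X'|^2\leq\frac32|X|^2+C$, we get
\begin{align}\label{eq:spread}
D(X'\|\gamma_{2E})+\Ex|X|^2/(4E)\leq C-2k\log\delta,
\end{align}
where $D(\cdot\|\cdot)$ is relative entropy. The laws of $X'/\sqrt E$ therefore have uniformly integrable densities with respect to $\gamma_2$. Let $dm=|z|^{-2k}dz$. There is a $K$, independent of $n$, such that the law of $X'/\sqrt E$ is the sum of a positive measure of mass at most $\delta$ and a measure $g\,dm$, where $0\leq g\leq K$ and $g$ vanishes outside $\{K^{-1}\leq|z|\leq K\}$.

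By \eqref{eq:blur1} and \eqref{eq:spread}, $\Ex|Z|^2/E=\Ex|X|^2/E+o(1)$, and this is bounded. Let $J$ be the cube of the standard $L$-grid containing $Z$, with center $x_J$. The weights $L^{2k}\gamma_E(x_J)$ sum to $1+o(1)$, so
\begin{align}\label{eq:ent}
H(J)\leq k\log(\pi E/L^2)+\Ex|X|^2/E+o(1).
\end{align}
Moreover,
\begin{align}\label{eq:split}
I(X;Y|S)\leq I(Z;Y)\leq H(J)+I(Z;Y|J).
\end{align}
As $I(Z;Y|J)\leq c_{k,0}(L)$, this settles $d=0$. From now on $d=1$.

\emph{2) A further random gain is invisible.} Choose $K'$, independent of $n$, with $K'\geq2K\max_{\cS_n}|s|$, and put $\eps:=\delta/K$ and $R:=LK'/\delta$. With independent $G,G'$ uniform on $Q_1$, define
\begin{align}
Z_1:=e^{\eps G/\sqrt E}SX',\qquad Z_2:=e^{RG'/\sqrt E}Z_1.
\end{align}
We claim that the laws of $Z_1$ and $Z_2$ are within total variation distance $\delta+o(1)$.

Let $g_1,g_2$ be the $m$-densities that the part $g$ contributes to the laws of $Z_1/\sqrt E$ and $Z_2/\sqrt E$. A measurable choice of a unit vector on each complex line identifies $\C^k\setminus\{0\}$ with $\C^*\times\C\mathbb P^{k-1}$. It turns $m$ into the product of Haar measure and a finite measure. Multiplication by a random gain is a convolution in the first factor. Plancherel's theorem gives
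\begin{align}
\|g_1-g_2\|_2\leq\|g\|_2\sup_\xi\Big|\hat\mu_n(\xi)\,u\Big(\frac{\eps\xi}{\sqrt E}\Big)\Big(1-u\Big(\frac{R\xi}{\sqrt E}\Big)\Big)\Big|,
\end{align}
where $u$ is the characteristic function of $G$. The second factor in the supremum is small when $|\xi|/\sqrt E$ is large. The third is small when $|\xi|/\sqrt E$ is small. In between, the first tends to zero by \eqref{eq:blur2}. Since $g_1$ and $g_2$ are supported in a fixed set of finite $m$-measure, $\|g_1-g_2\|_1\to0$. This proves the claim.

\emph{3) Straightening.} Tile $\C^k$ by districts of side $\ell:=E^{1/4}$ with corners in $\ell\Z^{2k}$. For a district $D$ with center $x_D$, choose $O_D$ as in the direct part, and let the $D$-grid be the image of the standard $L$-grid under $O_D$. With $D$ the district of $Z_1$, set
\begin{align}
\tilde Z:=Z_1+\frac{R|Z_1|}{\sqrt E}\,G'\,O_De_1.
\end{align}
Let $\tilde J$ consist of $D$ and the cube of the $D$-grid containing $\tilde Z$.

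Given $Z_1$, the first coordinate of $O_D^{-1}\tilde Z$ is uniform on a square of side $R|Z_1|/\sqrt E$, and the other coordinates are fixed. Let $B_1$ be the event that $1/K'\leq|Z_1|/\sqrt E\leq K'$ and that this square contains the whole grid square in which the first coordinate falls. Then $\Pr(B_1)\geq1-C\delta$ by the choice of $R$. On $B_1$ we have $|\tilde Z-Z_2|=o(1)$, because $Z_1/|Z_1|-O_De_1=o(1)$.

Given $Z_1$, $B_1$ and $\tilde J$, the first coordinate is exactly uniform on its grid square. Hence the law of $\tilde Z$ given $B_1$ and $\tilde J$ is, after a rigid motion, admissible for $c_{k,1}(L)$.

\emph{4) Coupling.} Take a copy of the variables of step 3, marked by stars. By step 2 it can be coupled to the original variables so that $Z_2^*=Z_1$ with probability at least $1-\delta-o(1)$. We generate $Y$ from $Z$ alone, so all other variables are independent of $Y$ given $Z$. Let $B$ be the event that $B_1^*$ holds, $Z_2^*=Z_1$ and $|X'|\leq K\sqrt E$. For large $n$, $\Pr(B)\geq1-C\delta$. On $B$ we have $|Z-Z_1|\leq C\delta$, and thus $|Z-\tilde Z^*|\leq C\delta$.

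Now redefine $J$. It records whether $B$ holds. On $B$ it contains $\tilde J^*$, and off $B$ it contains the standard $L$-cube of $Z$. The bound \eqref{eq:split} remains valid. On $B$, the cube in $\tilde J^*$ is within bounded distance of its district $D$, so each district has at most $(1+o(1))(\ell/L)^{2k}$ possible cubes. Give each the weight $L^{2k}\gamma_E(x_D)$. These weights sum to at most $1+o(1)$, and $|x_D-Z|\leq C\ell$ on $B$. Hence \eqref{eq:ent} holds with an additional term $h_2(C\delta)$.

Finally, compare the law of $Z$ given $B$ and $\tilde J^*=j$ with the admissible law of $\tilde Z^*$ given $B_1^*$ and $\tilde J^*=j$. Their $W_1$-distance is at most
\begin{align}
C\delta+CL\Pr(B^{\mathsf c}\mid B_1^*,\tilde J^*=j).
\end{align}
Summed with the weights $\Pr(B,\tilde J^*=j)$, this is at most $CL\delta$. Apply Lemma~\ref{lem:cont} on a fixed neighborhood of $Q_L^k$ and use the concavity of $\omega$:
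\begin{align}
I(Z;Y|J)\leq c_{k,1}(L)+\omega(CL\delta)+C\delta\,c_{k,0}(L).
\end{align}
Insert both estimates into \eqref{eq:split}. Letting $n\to\infty$ and then $\delta\to0$ gives $\limsup_n\mathcal L\leq a_{k,1}(L)$.
\end{IEEEproof}

\section{Application: A Lattice Receiver and Its Calibration}\label{sec:app}
The advantage found in Lemma~\ref{lem:stripe} is a small constant. We now show that for pure loss, the advantage destroyed in Theorem~\ref{thm:both} is most of the gap \eqref{eq:gap}.

\begin{theorem}\label{thm:lattice}
For $\sigma=0$,
\begin{align}
A_1\geq1-\frac1\pi-2\log\sum_{j\in\Z}e^{-4j^2}>0.6.
\end{align}
\end{theorem}
\begin{IEEEproof}
Let $s=1$. We use the von Neumann lattice $\sqrt\pi(\Z+i\Z)$ with its square-root measurement. The displacements $D_1$ by $\sqrt\pi$ and $D_2$ by $i\sqrt\pi$ commute. Up to phases, the signal states are $D_1^jD_2^l|0\rangle$, and
\begin{align}
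\langle0|D_1^jD_2^l|0\rangle=(-1)^{jl}e^{-\pi(j^2+l^2)/2}.
\end{align}
Let $G(\theta_1,\theta_2)$ be the function on $(\R/2\pi\Z)^2$ with these Fourier coefficients. Poisson summation in $l$ gives
\begin{align}\label{eq:theta}
G=\sqrt2\,e^{-\theta_2^2/2\pi}\Big|\sum_{j\in\Z}e^{-\pi j^2+ij(\theta_1+i\theta_2)}\Big|^2.
\end{align}
With normalized measure on the torus, the map $D_1^jD_2^l|0\rangle\mapsto e^{i(j\theta_1+l\theta_2)}\sqrt G$ preserves inner products. The receiver applies this isometry and measures in the Fourier basis. The result is an additive noise channel on $\Z^2$. The law of its noise $N$ is given by the squared moduli of the Fourier coefficients of the Lipschitz function $\sqrt G$.

The sum in \eqref{eq:theta} is holomorphic in $\theta_1+i\theta_2$. Away from its zeros we thus have $\nabla^2\log G=-1/\pi$, that is, $|\nabla G|^2/G=\nabla^2G+G/\pi$. Since $G$ has mean one, Parseval's identity gives
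\begin{align}
\Ex|N|^2=\int|\nabla\sqrt G|^2=\frac1{4\pi}.
\end{align}
Comparison with the law proportional to $e^{-4|N|^2}$ gives
\begin{align}
H(N)\leq\frac1\pi+2\log\sum_{j\in\Z}e^{-4j^2}<0.391.
\end{align}
Let $X$ be the lattice point nearest to a sample from $\gamma_P$, where $\sqrt P=\sqrt E-2$. Then $\Ex|X|^2\leq E$. A lattice cell has area $\pi$, so $H(X)\geq\log(eP)$. Hence $I(X;Y)\geq H(X)-H(N)\geq\log E+1-H(N)-o(1)$.
\end{IEEEproof}

By \eqref{eq:onemode}, a non-adaptive two-mode receiver therefore keeps more than $0.6$ nats per pair of pulses at high energy when a pure-loss gain lies in a sufficiently small fixed disc. A one-mode receiver keeps nothing.

Theorem~\ref{thm:criterion} also tells us how well a one-mode receiver must be calibrated. For every $\sigma\geq0$ and all radii $0\leq\eps_n\leq1$,
\begin{align}\label{eq:tolerance}
\Delta_1(\cD_{\eps_n}(s),E_n)\to0\iff\eps_n\sqrt{E_n}\to\infty.
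\end{align}
To see this, suppose first that $\eps_n\sqrt{E_n}\to\infty$. Let $v$ be uniform on the disc of radius $\min\{\eps_n,E_n^{-1/4}\}$ that touches the circle $|v|=\eps_n$ from inside at $-\eps_n$. The laws of $se^v$ are blurring. Suppose instead that $\eps_n\sqrt{E_n}\leq K$ along a subsequence. Then every measure on $\cD_{\eps_n}(s)$ has $|\hat\mu(\xi)|\geq\cos1$ at $\xi=(\sqrt{E_n}/K,0)$, so \eqref{eq:blur2} fails.

In the Kennedy example of \cite{cnr}, the two gains differ by a constant divided by the signal amplitude. By \eqref{eq:tolerance}, this scale is not a peculiarity of the Kennedy receiver. Once the gain ranges over a disc much larger than that, no non-adaptive one-mode receiver retains an advantage over heterodyne detection.

\section{Conclusion}
For coherent-state inputs at high energy, we have characterized the gain uncertainties under which heterodyne detection is the best non-adaptive one-mode receiver. The characterization gives a design rule: if phase and attenuation are both uncertain, a receiver must either adapt or measure at least two pulses jointly in order to gain a constant over heterodyne detection. Our results are asymptotic and give no rate of convergence. The exact values of the constants $A_k$ remain open, as does the effect of nonclassical input states.

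\end{document}
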